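\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\x{{\bf x}}
\def\vv{{\bf v}}
\def\g{{\bf g}}
\def\E{{\mathbb E}}
\def\cP{{\mathcal P}}
\def\cS{{\mathcal S}}
\def\sZ{{\mathsf Z}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}}
\newcommand{\topic}[1]{\smallskip\noindent$\star$ \underline{\emph{#1}}}

\begin{document}

\title{Overlap barriers for \emph{every} loss:\\ descending phase retrieval and the message passing threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\smallskip

The \emph{parametric manifold} of a loss records its smallest value at each overlap with the signal. A manifold with a single \emph{funneling point} has been proposed as the criterion for success of descending phase retrieval algorithms. We ask how far this criterion reaches when the manifold is computed exactly and the loss is arbitrary. We prove that below the threshold $\alpha_\star\approx1.13$ of Bayes optimal approximate message passing (AMP), no separable loss of polynomial type has a single funneling point on the sphere. Either the loss is already minimized far from the signal, or its manifold has a barrier of height proportional to the dimension. At positive temperature the barrier is always present, and local Markov chains need exponential time to cross it. No convexity or replica symmetry is assumed, and the result extends to Gaussian generalized linear models. If the loss may be deformed continuously along the descent, the threshold is exactly $\alpha_\star$.

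\medskip\noindent{\bf Index Terms: Phase retrieval; Parametric manifold; Overlap gap property; Message passing.}

\section{Introduction}

Let $\bar\x\in\mathbb R^n$ be a unit vector and let $A\in\mathbb R^{m\times n}$ have iid standard normal entries, with $m/n\to\alpha$. Real phase retrieval (PR) asks for $\pm\bar\x$ given $A$ and $y=|z|$, where $z=A\bar\x$. A descending algorithm chooses a loss $\ell$ and decreases
\[
L(\x)=\sum_{i=1}^m\ell\big(y_i,(A\x)_i\big).
\]
Stojnic \cite{Sto} proposed to predict the fate of such algorithms from the minimum of $L$ at given squared norm $c$ and overlap $x=\x^T\bar\x$. The predicted transition is the smallest $\alpha$ at which the contour line $c=1$ decreases in $x$. For $\ell=(|u|-y)^2$, a lower bound on the manifold from random duality theory (RDT) gives $1.7932$, and a lifted bound gives about $1.4$. That paper leaves open the effect of full lifting, the source of the apparent computational gap above $\alpha=1$, and the role of the overlap gap property (OGP).

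We relate these questions to one scalar function. Let $Z,G$ be independent standard normals and $Y=|Z|$. For $0<p<1$ put
\begin{equation}\label{eq:a}
W_p=pZ+\sqrt{p(1-p)}\,G,\qquad a(p)=\frac{p(1-p)}{\E\big(\E[Z|Y,W_p]-W_p\big)^2},\qquad \alpha_\star=\sup_p a(p).
\end{equation}
If Bayes AMP has squared overlap $p$, its next iteration multiplies $p/(1-p)$ by $\alpha/a(p)$. It therefore stalls before any $p$ with $a(p)>\alpha$. One has $a(0+)=1/2$ and, numerically, $\alpha_\star\approx1.13$ \cite{BKMMZ,CSX}.

\subsection{Related prior work}

\topic{The hard phase:} Recovery is possible for $\alpha>1$ \cite{BKMMZ}, and randomly initialized AMP reaches any fixed accuracy for $\alpha>\alpha_\star$ \cite{CSX}. AMP is optimal among first order methods with boundedly many iterations \cite{CMW}. For its optimality among low degree polynomials in related models, see \cite{FJSW}. These results do not concern the geometry of a loss.

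\topic{Overlap barriers:} Nonmonotone overlap profiles have been established for particular objectives in sparse regression, submatrix recovery and sparse PCA \cite{GZ,GJS,BWZ}. Of these, \cite{GJS} also works through a Parisi formula. Versions of the Franz--Parisi potential are tied to low degree hardness in \cite{BEHSWZ,TWZ}. For PR and other nonconvex risks, local minima are counted by the Kac--Rice method in \cite{MBB,MS}, and replica symmetric formulas are proved under a stability condition in \cite{Vil}. We know of no earlier barrier that covers the whole hard phase of PR, even for one loss.

\topic{Optimal losses:} For convex estimators, a Cauchy--Schwarz argument on the fixed point equations bounds the performance of all losses at once \cite{BBEY,AG}; see also \cite{CM}. We use the same inequality. The difficulty is that for a nonconvex loss it constrains a hidden order parameter rather than the overlap, and this parameter could jump over the forbidden values. That replica symmetry breaking does not improve on AMP was observed by physics methods in \cite{AFUZ}.

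\topic{Parisi formulas:} At fixed overlap our problem is a spherical perceptron, whose free energy was predicted in \cite{GR,FPSUZ}; compare fully lifted RDT \cite{Stofl}. We include a proof of the version we need and claim no priority for that formula. The proof combines the cavity scheme of \cite{ASS}, Panchenko's ultrametricity theory \cite{Pan} and Mourrat's contact point argument \cite{Mou}. The control representation comes from \cite{AC,JT}, and martingale controls like ours appear in \cite{MZ}.

\subsection{Our contributions}

\begin{itemize}
\item We express the exact manifold as a maximization that is \emph{concave} in a suitable variable (Section \ref{sec:exact}). This concavity excludes jumps of the hidden order parameter.
\item Our main result is Theorem \ref{thm:main}. If $a(p)>\alpha$, then for \emph{every} admissible loss and temperature the manifold strictly rises at some overlap in $(0,\sqrt p\,]$. The only exception is a loss that, at zero temperature, already reaches its absolute floor there. So no lifting and no change of loss can move the transition of \cite{Sto} below $\alpha_\star$.
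\item We deduce an OGP, traps for descending algorithms and exponential escape times throughout $1<\alpha<\alpha_\star$ (Section \ref{sec:alg}).
\item For continuously deformed losses we prove the matching converse, so the transition is exactly at $\alpha_\star$ (Section \ref{sec:sched}).
\end{itemize}

\section{\emph{Real} phase retrieval and its exact manifold}\label{sec:exact}

Until Section \ref{sec:alg}, each $y_i$ may be the output of any fixed channel applied independently to $z_i$. We write $(Z,Y)$ for a generic pair and define $a(p)\in(0,\infty]$ by (\ref{eq:a}). We assume that $Y$ is real with finite moments and that ${\rm Var}(Z|Y)>0$ almost surely. A prime on a function denotes the derivative in its last argument.

A measurable loss $\ell\ge0$ is \emph{admissible} if it is locally Lipschitz in $u$ and, for some $C$,
\begin{equation}\label{eq:adm}
\ell(y,0)\le C(1+|y|)^C,\qquad (1+|u|)\,|\ell'(y,u)|\le C\big(\ell(y,u)+(1+|y|)^C\big).
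\end{equation}
Then $\ell$ and $\ell'$ grow polynomially. Both losses of \cite{Sto}, $(|u|-y)^2$ and $(u^2-y^2)^2$, are admissible. A loss $\ell\geq 0$ is \emph{regular} if it and each of its $u$-derivatives are bounded. A \emph{schedule} is a family $(\ell_s)$ of admissible losses with a common $C$, jointly continuous in $(s,u)$.

Rescaling $u$ preserves admissibility, so we fix $c=1$. For $|x|<1$ let $r=\sqrt{1-x^2}$, and let $d\vv$ be the uniform probability on the unit sphere of $\bar\x^\perp$. The manifold and its version at inverse temperature $\beta$ are
\[
\xi_\infty(x)=\min_\vv L(x\bar\x+r\vv),\qquad
\xi_\beta(x)=-\frac1\beta\log\Big(r^n\int e^{-\beta L(x\bar\x+r\vv)}d\vv\Big).
\]
We show that $\xi_\beta/n$ has a limit $\phi_\beta$. A loss has a \emph{single funneling point} if $\phi_\infty$ is strictly decreasing on $[0,1)$.

\step{1) The dual functional:} Let $\ell$ be regular and $\beta<\infty$. For a probability measure $\mu$ on $[0,1]$ set
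\[
\zeta(q)=\mu([0,q]),\qquad \chi(q)=\beta\int_q^1\zeta,\qquad q_\mu=\min{\rm supp}\,\mu .
\]
The possible $\chi$ are exactly the concave nonincreasing functions with $0\le\chi(q)\le\beta(1-q)$. Let $\Phi(q,y,h)$ solve
\begin{equation}\label{eq:pde}
\partial_q\Phi+\tfrac12\Phi''-\tfrac12\beta\zeta\,(\Phi')^2=0,\qquad\Phi(1,y,h)=\ell(y,h).
\end{equation}
The solution and its $h$-derivatives are bounded uniformly in $\mu$ and continuous in $(\mu,q,h)$. See \cite{AC,JT}, whose regularity arguments apply to any terminal condition with bounded derivatives. For $q_\mu\ge x^2$ define
\begin{equation}\label{eq:P}
\cP(x,\mu)=\alpha\,\E\Phi(x^2,Y,xZ)-\frac12\int_{x^2}^1\Big(\frac1{\chi(q)}-\frac1{\beta(1-q)}\Big)dq-\frac{\log r}\beta .
\end{equation}
The integrand is nonnegative, so $\cP$ is upper semicontinuous by Fatou's lemma. Also $\cP(x,\delta_1)=-\infty$.

\begin{lemma}\label{lem:ctrl}
Let $\mu\ne\delta_1$, $q<1$, and let $B$ be a Brownian motion. Then
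\begin{equation}\label{eq:ctrl}
\Phi(q,y,h)=\min_{d,\psi}\ \E\Big[\ell\Big(y,h+d+\int_q^1(1+\psi_t)\,dB_t\Big)+\frac{d^2}{2\chi(q)}+\int_q^1\frac{\psi_t^2}{2\chi(t)}dt\Big],
\end{equation}
over $d\in\mathbb R$ and adapted $\psi$. The unique minimizer is $d=-\chi(q)\Phi'(q,y,h)$, $\psi_t=-\chi(t)\Phi''(t,y,X_t)$, where $dX=dB-\beta\zeta\Phi'(t,y,X)dt$ and $X_q=h$.
\end{lemma}
\begin{proof}
For adapted $u$ let $dX^u=dB-\beta\zeta u\,dt$, $X^u_q=h$. It\^o's formula gives
\begin{equation}\label{eq:ver}
\E\Big[\ell(y,X_1^u)+\frac12\int_q^1\beta\zeta u^2\Big]=\Phi(q,y,h)+\frac12\E\int_q^1\beta\zeta\big(u_t-\Phi'(t,y,X^u_t)\big)^2dt .
\end{equation}
Given $(d,\psi)$ of finite cost, take the martingale $u_t=-d/\chi(q)-\int_q^t(\psi/\chi)dB$. By Fubini,
\[
\int_q^1\beta\zeta u=-d-\int_q^1\psi\,dB,\qquad \E\int_q^1\beta\zeta u^2=\frac{d^2}{\chi(q)}+\E\int_q^1\frac{\psi^2}\chi .
\]
So the left side of (\ref{eq:ver}) is the cost in (\ref{eq:ctrl}). The process $\Phi'(t,y,X_t)$ is a martingale with differential $\Phi''dB$, so the stated control attains $\Phi$. Any minimizer has $X^u=X$ and $u_t=\Phi'(t,y,X_t)$ for $t$ near $1$. The martingale property then determines $u$ at all earlier times.
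\end{proof}

Thus $\Phi$ is nonincreasing in $\chi$, and $\cP$ is concave in $1/\chi$. The set of possible $1/\chi$ is convex, because a harmonic mean of positive concave functions is concave.

\step{2) Spin glass tools:} Let $I,\tilde I\in(0,1]$ be random with $\E\log^2I,\E\log^2\tilde I\le C$. Truncating the logarithms at $-T$ gives
\begin{equation}\label{eq:log}
\E|\log I-\log\tilde I|\le e^T\,\E|I-\tilde I|+2C/T .
\end{equation}
We also use three facts from \cite[Chapters 2--4]{Pan}. Here $\langle\cdot\rangle$ is a random Gibbs average on a unit sphere of dimension of order $N$, $\sZ$ is its partition function, and $R$ is the inner product of two samples.

\smallskip\noindent{\bf (F1)} Add $\sigma\sum_{k\ge1}2^{-k}u_kg_k(\vv)$ to the exponent of the Gibbs weight. Here $\sigma=N^{2/5}$, $u_k\in[1,2]$, and the $g_k$ are independent centered Gaussian fields with covariance $R^k$. This changes $\E\log\sZ$ by $o(N)$. The Ghirlanda--Guerra (GG) identities hold asymptotically along any sequence with $\E\langle|g_k-\E\langle g_k\rangle|\rangle=o(\sigma)$ for each $k$. If ${\rm Var}\log\sZ=O(N)$ uniformly for bounded $u$, they hold on average over uniform $u$.

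\smallskip\noindent{\bf (F2)} Suppose the GG identities hold asymptotically and the law of $R$ tends to $\mu$. Then $\mu$ lives on $[0,1]$, and the limiting overlap array is the limit of those of Ruelle cascades whose overlap laws tend to $\mu$. Consequently, for fresh standard normal vectors $\g_i$ and iid continuous functions $U_i\le0$ with $\E U(G)^2<\infty$,
\[
\E\log\Big\langle\exp\sum_{i\le j}U_i(\g_i^T\vv)\Big\rangle\to jV_U(\mu).
\]
Here $V_U$ is continuous in $\mu$. For finitely supported $\mu$ it is $\E f(0,0)$, where $\partial_tf+\frac12f''+\frac12\mu([0,t])(f')^2=0$ and $f(1,\cdot)=U$. (To get the consequence, truncate the logarithm as in (\ref{eq:log}) and approximate it by polynomials.)

\smallskip\noindent{\bf (F3)} Take a cascade on leaves $\gamma\in\mathbb N^J$ with parameters $0<\theta_1<\dots<\theta_J<1$, and reweight it by a function of iid marks on the path to $\gamma$. Two samples still share their ancestor at depth $j$ with averaged probability $1-\theta_j$. The mean of the log partition function is obtained by applying $\theta_j^{-1}\log\E e^{\theta_j(\cdot)}$ to the marks at depths $j=J,\dots,1$. Given the data at the root, its variance is bounded in terms of $\theta$ alone.

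\step{3) Strong duality:} We now identify the limit for regular losses.

\begin{theorem}\label{thm:parisi}
For regular $\ell$ and $\beta<\infty$, $\ \E\xi_\beta(x)/n\to\phi_\beta(x)=\max_{\mu:\,q_\mu\ge x^2}\cP(x,\mu)$.
\end{theorem}
\begin{proof}
Put $N=n-1$ and $U_i(t)=-\beta\ell(y_i,xz_i+rt)$. The rows of $A$ restricted to $\bar\x^\perp$ are standard normal vectors $\g_i$ independent of the $U_i$. Substitute $q=x^2+r^2t$, so that $\mu$ becomes a measure on $[0,1]$, and set
\[
\hat\mu(t)=\int_t^1\mu([0,t'])dt',\qquad S(\mu)=\frac12\int_0^1\Big(\frac1{\hat\mu(t)}-\frac1{1-t}\Big)dt,\qquad V=V_U .
\]
The claim becomes
\[
\frac1N\E\log\int e^{\sum_iU_i(\g_i^T\vv)}d\vv\ \to\ \min_\mu\,(\alpha V+S).
\]
At cost $o(1)$ we make the number of terms Poisson and add the perturbation of (F1). All log partition functions below have variance $O(N)$, by the Efron--Stein and Gaussian Poincar\'e inequalities and (F3).

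\emph{Lower bound.} Fix $\delta,\epsilon>0$. For $\delta N\le N'\le N$, let $\sZ_{N'}$ be the partition function in dimension $N'$ with Poisson$(\alpha N')$ terms, always with the same $\sigma$ and $u$. Let $\sZ$ and $\langle\cdot\rangle$ refer to dimension $N'$ with Poisson$(\alpha(N'-1))$ terms. Let $\sZ(t)$ be the average of the Gibbs weight on the slice $\sqrt{N'}v_1=t$. Then $\sZ(0)$ has the law of $\sZ_{N'-1}$.

Inner products on the slice are $\tau+(1-\tau)R$, where $\tau=t^2/N'$ and $R$ is the inner product on the equator. Gaussian interpolation in $\tau$ has derivative $O(N')$, since $U'$ is bounded. Hence $|\E\log\sZ(t)-\E\log\sZ(0)|\le Ct^2$. Let $\pi$ be the law of $t$ under $d\vv$; it is asymptotically standard normal. Jensen's inequality applied to $\sZ\langle e^{-N'v_1^2/2\epsilon}\rangle=\int\sZ(t)e^{-t^2/2\epsilon}d\pi$ gives
\[
\E\log\sZ-\E\log\sZ_{N'-1}\ge-\E\log\langle e^{-N'v_1^2/2\epsilon}\rangle+\frac12\log\frac\epsilon{1+\epsilon}-C\epsilon-o(1).
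\]
By rotational invariance and (\ref{eq:log}), we may replace $\sqrt{N'}v_1$ by $\g^T\vv$ with a fresh $\g$. For the potential $-t^2/2\epsilon$, the equation in (F2) has a quadratic solution with $f(0,0)=-\frac12\int_0^1(\epsilon+\hat\mu)^{-1}$. So along any sequence to which (F2) applies,
\[
\liminf\,\big(\E\log\sZ_{N'}-\E\log\sZ_{N'-1}\big)\ge\alpha V(\mu)+S_\epsilon(\mu)-C\epsilon,\qquad
S_\epsilon=\frac12\int_0^1\Big(\frac1{\epsilon+\hat\mu}-\frac1{\epsilon+1-t}\Big)dt.
\]
The increments are bounded below for all $u$. By (F1), their averages over $u$ are therefore at least $\min(\alpha V+S_\epsilon)-C\epsilon-o(1)$, uniformly in $N'$. Sum over $N'$ and use $\E\log\sZ_{\lfloor\delta N\rfloor}\ge-C\delta N$. Finally let $\delta,\epsilon\to0$. The minima converge because the continuous functions $S_\epsilon$ increase to $S$ on a compact set.

\emph{Upper bound.} Rounding a measure downwards decreases $S$, and $V$ is continuous. So it suffices to prove the bound $\alpha V(\nu)+S(\nu)$ for
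\[
\nu=\sum_{j=0}^J(\theta_{j+1}-\theta_j)\delta_{t_j},\qquad 0=\theta_0<\dots<\theta_{J+1}=1,\quad 0\le t_0<\dots<t_J<1 .
\]
Write $\hat\nu_j=\hat\nu(t_j)$ and $c_j=\sum_{l\ge j}(\theta_{l+1}-\theta_l)t_l$. Then $1-c_j=\hat\nu_j+\theta_jt_j$, and for $j\ge1$ this also equals $\hat\nu_{j-1}+\theta_jt_{j-1}$.

Let $N\Psi(\lambda,h,u)$ be the expected log partition function on pairs $(\vv,\gamma)$ with cascade weights, Poisson$(\lambda N)$ terms, the perturbation, and the extra exponent
\[
\sum_{j=0}^J\Big(\sqrt{Nh_j}\,\eta_{\gamma|j}^T\vv-\frac{Nh_j}2\Big),\qquad h_j\ge0 .
\]
The $\eta$'s are independent standard normal vectors indexed by the nodes of the tree.

We first treat $\lambda=0$. Comparing with a $N(0,I/b)$ vector restricted to squared norms at least $N$ gives, for $b\ge1$,
\[
\int e^{\sqrt N w^T\vv}d\vv\le Cb\sqrt N\exp\Big(\frac N2(b-1-\log b)+\frac{\|w\|^2}{2b}\Big).
\]
Take $b_0=1/\hat\nu_0$, $b_j=b_{j-1}+\theta_jh_j$ and $b=b_J$. Up to an error $o(1)+O(N^{-1}\log b)$, the Gaussian integrals in (F3) give
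\begin{align}
2\Psi(0,h,u)+\sum_jc_jh_j&\le b-1-\log b+\sum_{j\ge1}\frac1{\theta_j}\log\frac{b_j}{b_{j-1}}+\frac{h_0}{b_0}-\sum_j(1-c_j)h_j\nonumber\\
&=2S(\nu)-\sum_{j=1}^J\Big(\frac1{\theta_j}-\frac1{\theta_{j+1}}\Big)\big(b_j\hat\nu_j-1-\log(b_j\hat\nu_j)\big)\le2S(\nu).\label{eq:init}
\end{align}
The equality is summation by parts, with $2S(\nu)=t_0/\hat\nu_0+\sum_{j\ge1}\theta_j^{-1}\log(\hat\nu_{j-1}/\hat\nu_j)+\log\hat\nu_J$.

Fix $\delta>0$. By Lemma \ref{lem:ctrl}, $V$ is nondecreasing in $\hat\mu$. By compactness there is $\epsilon>0$ such that $\hat\mu\le\hat\nu+2\epsilon$ implies $V(\mu)<V(\nu)+\delta$. Maximize
\[
\Gamma=\Psi+\sum_j\Big(\frac{c_j}2-\epsilon\Big)h_j-\lambda\big(V(\nu)+\delta\big)-\sum_k2^{-k}\Big(u_k-\frac32\Big)^2
\]
over $\lambda\in[0,\alpha]$, $h\ge0$ and $u$. Since $U\le0$, (\ref{eq:init}) shows that a maximizer exists and that its $h$ stays bounded. Since $|\partial_{u_k}\Psi|\le C4^{-k}\sigma^2/N$, it has $u_k\to3/2$.

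The GG identities hold at the maximizer. Indeed, maximality bounds the second difference of $N\Psi$ in $u_k$ with step $e\le1/4$ by $2Ne^2$. Letting $e\to0$ bounds the mean Gibbs variance of $\sigma2^{-k}g_k$ by $2N$. Convexity of $\log\sZ$ in $u_k$ gives
\[
\E|\partial_{u_k}\log\sZ-N\partial_{u_k}\Psi|\le C(Ne+\sqrt N/e).
\]
With $e=N^{-1/4}$ we get $\E\langle|g_k-\E\langle g_k\rangle|\rangle=O(N^{3/4}/\sigma)=o(\sigma)$.

Suppose the maximizer has $\lambda>0$ along a subsequence, on which we may assume that the law of $R$ tends to some $\mu$. Then $\partial_\lambda\Gamma\ge0$ and (F2) give $V(\mu)\ge V(\nu)+\delta$. On the other hand, $\partial_{h_j}\Gamma\le0$ reads $\E\langle R{\bf 1}_{E_j}\rangle\ge c_j-2\epsilon$, where $E_j$ is the event of a common ancestor at depth $j$. By (F3), for all $t\in[0,1]$,
\[
\E\langle(R-t)_+\rangle\ge\max_j\big(c_j-t(1-\theta_j)\big)_+-2\epsilon=\int(t'-t)_+\,\nu(dt')-2\epsilon .
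\]
This means $\hat\mu\le\hat\nu+2\epsilon$, contradicting the choice of $\epsilon$. So $\lambda=0$ for large $N$, and $\max\Gamma\le S(\nu)+o(1)$ by (\ref{eq:init}). Evaluate $\Gamma$ at $\lambda=\alpha$, $h=0$, $u_k=3/2$, and let $\delta\to0$.
\end{proof}

\step{4) General losses and zero temperature:} For admissible $\ell$, let $\ell^{(M)}$ be the convolution in $u$ of $\min(\ell,M)$ with $N(0,M^{-2})$. These losses are regular and share one polynomial growth bound.

\begin{lemma}\label{lem:lim}
For admissible $\ell$ and $\beta\in(0,\infty]$, $\xi_\beta/n$ converges in probability to a deterministic $\phi_\beta$, locally uniformly on $(-1,1)$. For $\beta<\infty$ the manifold of $\ell^{(M)}$ tends to $\phi_\beta$ as $M\to\infty$. Moreover $\phi_\beta\to\phi_\infty$ as $\beta\to\infty$. Along a schedule, both limits are locally uniform in $(s,x)$, and the manifold $\phi^s_\beta(x)$ of $\ell_s$ is jointly continuous.
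\end{lemma}
\begin{proof}
Let $\beta<\infty$. Inserting one measurement multiplies the partition function by $I=\langle e^{-\beta\ell}\rangle$, and $\E\log^2I\le C$ by Jensen's inequality. So ${\rm Var}\,\xi_\beta=O(n)$. Now change the function $\ell(y_i,xz_i+r\,\cdot)$ one measurement at a time. By (\ref{eq:log}), $\E\xi_\beta/n$ is continuous in $\ell(Y,xZ+rG)\in L^1$, uniformly in $n$. With Theorem \ref{thm:parisi}, this gives pointwise convergence, the limit in $M$, and continuity.

For a large $k$, (\ref{eq:adm}) shows that $w(u)=\ell(y,u)+(1+|y|+|z|)^k$ satisfies $|(\log w)'|\le C/(1+|z|+|u|)$. Move $x$ to $\tilde x$ with $|x-\tilde x|\le\epsilon$, and move $\vv$ to a uniform point of the cap of radius $\epsilon$ around it. Then $u_i=(A\x)_i$ moves by at most $C\epsilon(|u_i|+|z_i|+|\omega_i|)$, where $\omega_i$ is the projection of row $i$ on a random direction. With probability tending to one, all rows have norm at most $2\sqrt n$ and $\sum_i(1+|y_i|+|z_i|)^k\le Cn$. On this event, for every $\x$, the average new loss is at most $(1+C\epsilon)L(\x)+C\epsilon n$. Jensen's inequality yields
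\[
\xi_\infty(\tilde x)\le\xi_\beta(\tilde x)\le(1+C\epsilon)\xi_\infty(x)+Cn\big(\epsilon+\beta^{-1}\log(1/\epsilon)\big).
\]
Keeping $\vv$ fixed gives in the same way $\xi_\beta(\tilde x)\le(1+C\epsilon)\xi_\beta(x)+C_\beta\epsilon n$. These bounds give the limit in $\beta$ and the uniformity in $x$.
\end{proof}

\section{A barrier for every loss}\label{sec:barrier}

For $q\ge x^2$ write $H_q=xZ+B_q-B_{x^2}$, with $B$ independent of $(Z,Y)$. For a function $\Delta(y,h)$ evaluated at $(Y,H_q)$, put
\[
\cS(\Delta)=\E[Z\Delta-x\Delta'].
\]
Let $0<p=x^2/q<1$. Then $xH_q/q$ is a copy of $W_p$, and Gaussian integration by parts gives $\cS(\Delta)=\E[\Delta\,(Z-W_p)]/(1-p)$. Conditioning on $(Y,W_p)$ and applying Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:cs}
\cS(\Delta)^2\le\frac{x^2}{a(p)}\cdot\frac{\E\Delta^2}{q-x^2},
\end{equation}
with equality when $\Delta$ is proportional to $\E[Z|Y,W_p]-W_p$.

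\subsection{The hidden order parameter}

Let $\ell$ be regular, $\beta<\infty$ and $0<x<1$. Given a maximizer $\mu$ of $\cP(x,\cdot)$, set $\Delta_q=-\chi(0)\Phi'(q,\cdot,\cdot)$. Define
\[
Q(x)=\big\{q:\ x^2\le q\le q_\mu\ \mbox{ and }\ \alpha\E\Delta_q(Y,H_q)^2=q-x^2\ \mbox{ for some maximizer }\mu\big\}.
\]
The ratio $x^2/q$ with $q\in Q(x)$ will play the role of AMP's squared overlap.

\begin{lemma}\label{lem:Q}
(i) $Q(x)$ is a nonempty interval. Along any continuous path in $(s,x)$, with losses $\ell_s^{(M)}$, the ratios $x^2/q$, $q\in Q(x)$, fill an interval.

(ii) For a maximizer $\mu$ and $x^2\le q\le q_\mu$, the lower right derivative of $\phi_\beta$ at $x$ is at least $\big(x-\alpha\cS(\Delta_q)\big)/\chi(0)$.
\end{lemma}
\begin{proof}
(i) Let $(d,\psi)$ be the optimal control for $\Phi(x^2,Y,xZ)$, and put
\[
b(q)=q-x^2-\alpha\E\Big[d^2+\int_{x^2}^q\psi_t^2dt\Big].
\]
We first show that $b$ is the same for all maximizers. Given two, let $\chi$ be the harmonic mean of $\chi_1$ and $\chi_2$. The cost of its optimal control is the average of that control's costs under $\chi_1$ and $\chi_2$. The integral in (\ref{eq:P}) also averages. Since $\chi$ cannot beat the maximum, this control is optimal for both $\chi_1$ and $\chi_2$. Uniqueness in Lemma \ref{lem:ctrl} proves the claim.

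On $[x^2,q_\mu]$, (\ref{eq:pde}) is the heat equation and $X=H$. There $b(q)=q-x^2-\alpha\E\Delta_q^2$ and $b'(q)=1-\alpha\E(\Delta_q')^2$. As $\Delta_q'(Y,H_q)$ is a martingale, $b$ is concave on this interval.

Linearizing (\ref{eq:pde}) and using the Feynman--Kac formula shows that a variation $\dot\zeta$ supported in a compact subset of $[x^2,1)$ changes $\cP$ at the rate
\begin{equation}\label{eq:K}
\frac\beta2\int\dot\zeta K\,dq,\qquad K(q)=\int_{x^2}^q\chi^{-2}-\alpha\E\,\Phi'(q,Y,X_q)^2 .
\end{equation}
The function $K$ is continuous and equals $b/\chi(0)^2$ on $[x^2,q_\mu]$. Moving mass from a shrinking neighborhood of $q_\mu$ to a point $t$ gives $\int_t^{q_\mu}K\le0$ for every $t\in[x^2,1)$, with the integral oriented. Hence $K(q_\mu)=0$; when $q_\mu=x^2$ we also use $K(x^2)\le0$. So $q_\mu\in Q(x)$. Moreover $b\le0$ on $[x^2,q_\mu]$, because $b(t)>0$ would force $b>0$ on $[t,q_\mu)$ by concavity.

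If $q_1<q_2$ lie in $Q(x)$, then $b$ is concave and nonpositive on $[q_1,q_2]$ and vanishes at both ends. So it vanishes throughout, and $Q(x)$ is an interval.

Limits of maximizers are maximizers, since $\cP$ is upper semicontinuous and $\phi_\beta$ is continuous. The conditions defining $Q$ are closed. This includes the dependence on $s$: $\Phi$ is continuous in $s$ by (\ref{eq:ctrl}), and so is $\Phi'$ because $\Phi''$ is uniformly bounded. A compact graph with nonempty interval fibers over a path is connected. This proves (i).

(ii) The martingale property shows that $\cS(\Delta_q)$ does not depend on $q\in[x^2,q_\mu]$. For $\tilde x^2\le q\le q_\mu$, (\ref{eq:P}) reads
\begin{equation}\label{eq:trial}
\cP(\tilde x,\mu)=\alpha\E\,\Phi\big(q,Y,\tilde xZ+\sqrt{q-\tilde x^2}\,G\big)+\frac{\tilde x^2}{2\chi(0)}+{\rm const}.
\end{equation}
Its derivative at $x$ is $(x-\alpha\cS(\Delta_q))/\chi(0)$. If $q_\mu>x^2$, we conclude from $\phi_\beta(\tilde x)\ge\cP(\tilde x,\mu)$. If $q_\mu=x^2$, first push $\mu$ forward by $\max(\cdot,\tilde x^2)$. By (\ref{eq:K}) and $K(x^2)=0$, this changes $\cP(x,\mu)$ by $o(\tilde x-x)$. It changes the derivative by $o(1)$.
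\end{proof}

\subsection{Uniform estimates and the main theorem}

\begin{lemma}\label{lem:unif}
Fix $p$ with $a(p)>\alpha$, a number $\Lambda$, and a polynomial growth bound for $\ell$. For every sufficiently small $x_0>0$ there are $\kappa>0$ and $\delta\in(0,x_0]$ with the following properties. They hold for every regular $\ell$ obeying the bound, every $\beta<\infty$, and every $q\in Q(x)$ whose maximizer has $\chi(0)\le\Lambda$.

(i) If $x\ge x_0$ and $x^2/q=p$, then $\phi_\beta(x+t)\ge\phi_\beta(x)+\kappa t$ for $0\le t\le\delta$.

(ii) If $x_0\le x\le2x_0$ and $x^2/q\ge p$, the lower right derivative of $\phi_\beta$ at $x$ is at least $\kappa$.
\end{lemma}
\begin{proof}
Put $\vartheta=\sqrt{\alpha/a(p)}<1$. The zero control in (\ref{eq:ctrl}) bounds $\Phi\ge0$ by a fixed polynomial in $(|y|,|h|)$.

(i) By (\ref{eq:cs}), $\alpha\cS(\Delta_q)\le\vartheta x$. So (\ref{eq:trial}) has slope at least $(1-\vartheta)x_0/\Lambda$ at $x$. Its second term is convex. Its first term has a uniformly bounded second derivative near $x$: differentiate the Gaussian kernel, whose variance at $x$ is at least $x_0^2(1-p)/p$. Now use $\phi_\beta\ge\cP(\cdot,\mu)$.

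(ii) We show that $\Delta_q$ is nearly affine. Since $\ell\ge0$, Lemma \ref{lem:ctrl} gives $\chi(t)(\Phi')^2\le2\Phi$ at time $t$. For $t\le1/2$, concavity gives $\chi(t)\ge\chi(0)/2$ and $\beta\zeta(t)\le2\chi(0)$. Hence $\Delta_t^2\le4\Lambda\Phi$, and
\[
\partial_t\Delta+\tfrac12\Delta''+v\Delta'=0\qquad\mbox{with }|v|\le2|\Delta| .
\]
Apply the interior parabolic Sobolev estimate and embedding \cite[Chapters VI--VII]{Lie} at the scale on which the drift is of order one. For $t\le1/4$, it bounds $\Delta'$ and its local $\frac12$-H\"older constant in $h$ by a fixed polynomial in $(|y|,|h|)$.

Let $x\to0$, so that $q\le x^2/p\to0$. Write $d(y)=\Delta_q(y,0)$ and $\tau(y)=\Delta_q'(y,0)$. Uniformly, in $L^2$,
\[
\Delta_q(Y,H_q)=d+\tau H_q+O(x^{3/2}),\qquad\Delta_q'(Y,H_q)=\tau+O(x^{1/2}).
\]
Set $e=d/x+\tau Z$ and $\omega=(q-x^2)/x^2\le(1-p)/p$. Since $q\in Q(x)$,
\[
\alpha\E e^2+\alpha\omega\E\tau^2\le\omega+O(x^{1/2}),\qquad \cS(\Delta_q)/x=\E[Ze-\tau]+O(x^{1/2}).
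\]

If $\omega\le x^{1/4}$, then $\E[\tau^2{\rm Var}(Z|Y)]\le\E e^2\to0$. So $\tau\to0$ in probability, and in $L^1$ by the polynomial bound. Thus $\cS(\Delta_q)=o(x)$.

If $\omega>x^{1/4}$, then $\alpha\E e^2/\omega+\alpha\E\tau^2\le1+o(1)$. This stays true when $\omega$ is raised to $(1-p)/p$. Applying (\ref{eq:cs}) to the affine function $d+\tau h$ at time $x^2/p$ gives $\alpha\E[Ze-\tau]\le\vartheta+o(1)$.

In both cases Lemma \ref{lem:Q}(ii) gives a slope of at least $(1-\vartheta)x_0/(2\Lambda)$ for small $x_0$.
\end{proof}

We state the main theorem for a schedule. A single loss is a constant schedule.

\begin{theorem}\label{thm:main}
Let $a(p)>\alpha$ and $\beta\in(0,\infty]$, and let $(\ell_s)_{0\le s\le\sqrt p}$ be a schedule. If $\beta=\infty$, assume
\begin{equation}\label{eq:nd}
\phi^s_\infty(s)>\alpha\,\E\inf_u\ell_s(Y,u)\qquad\mbox{for all }s.
\end{equation}
Then there are $s\in(0,\sqrt p\,]$ and $\kappa,\delta>0$ such that
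\begin{equation}\label{eq:rise}
\phi^s_\beta(s+t)\ge\phi^s_\beta(s)+\kappa t\qquad\mbox{for }0\le t\le\delta .
\end{equation}
\end{theorem}
\begin{proof}
We first bound $\chi(0)$. For a fixed finite $\beta$, take $\Lambda=\beta$. For $\beta=\infty$ we need one bound for all finite $\beta$. The continuous functions
\[
D_\Lambda(s,x)=-\frac\alpha\Lambda\,\E\log\E_G\,e^{-\Lambda\ell_s(Y,xZ+rG)}
\]
decrease to $\alpha\E\inf_u\ell_s$ as $\Lambda\to\infty$. By (\ref{eq:nd}) and compactness, some $\Lambda$ has $D_\Lambda(s,x)<\phi^s_\infty(x)$ on a compact neighborhood of the diagonal $x=s$. Suppose a maximizer for $\ell_s^{(M)}$ at such a point had $\chi(0)>\Lambda$. Then $\chi(q)\ge\Lambda(1-q)$ by concavity. Monotonicity in (\ref{eq:ctrl}) and the Cole--Hopf formula would give $\phi_\beta+\beta^{-1}\log r\le D_\Lambda$ for the loss $\ell_s^{(M)}$. But $\phi^s_\beta+\beta^{-1}\log r\ge\phi^s_\infty$. By Lemma \ref{lem:lim} this is a contradiction once $M$ is large, depending only on $\beta$.

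Take $x_0,\kappa,\delta$ from Lemma \ref{lem:unif}, with $2x_0<\sqrt p$ and with $\{x_0\}\times[x_0,2x_0]$ inside that neighborhood. We prove (\ref{eq:rise}) for $\ell_s^{(M)}$ at finite $\beta$, with some $s\in[x_0,\sqrt p\,]$.

Suppose some ratio $x^2/q$ at $s=x=x_0$ is at most $p$. At $s=x=\sqrt p$ every ratio is at least $p$, because $q\le1$. By Lemma \ref{lem:Q}(i), some point of the diagonal has ratio exactly $p$. Lemma \ref{lem:unif}(i) applies there.

Otherwise fix $s=x_0$. Let $x_1$ be the first $x\in[x_0,2x_0]$ at which the ratio $p$ occurs, or $2x_0$ if there is none. By Lemma \ref{lem:Q}(i), all ratios on $[x_0,x_1)$ exceed $p$. Lemma \ref{lem:unif}(ii) gives growth at rate $\kappa$ up to $x_1$. If $x_1<2x_0$, Lemma \ref{lem:unif}(i) continues it for a further length $\delta$.

The constants $x_0,\kappa,\delta$ do not depend on $M$, nor on the finite $\beta$ used to approximate $\beta=\infty$. Pass to the limit by Lemma \ref{lem:lim}, along a subsequence on which $s$ converges.
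\end{proof}

\subsection{Algorithmic implications}\label{sec:alg}

From now on $Y=|Z|$.

\begin{corollary}\label{cor}
Let $\alpha<\alpha_\star$, choose $p$ with $a(p)>\alpha$, and let $\ell$ be admissible. Then $\ell$ does not have a single funneling point. Moreover, each of the following holds with probability tending to one, for some constants $s\le\sqrt p$ and $\eta,\delta>0$ with $s+\delta<1$.

(i) Assume $\phi_\infty>\alpha\E\inf_u\ell$ on $[0,\sqrt p\,]$; this holds for both losses of \cite{Sto} when $\alpha>1$. The set of unit vectors with $L\le n(\phi_\infty(s)+\eta)$ contains a point of overlap $s$, and no point with $|x|\in[s+\delta/2,s+\delta]$. A descending algorithm on the sphere that starts at this point and takes steps of length at most $\delta/2$ never leaves $\{|x|<s+\delta/2\}$.

(ii) Let $\beta<\infty$ and let $\pi\propto e^{-\beta L}$ on the sphere. Take any Markov chain that preserves $\pi$ and has steps of length at most $\delta/2$. Start it from $\pi$ conditioned on $\mathcal W=\{|x|\le s+\delta\}$. It leaves $\mathcal W$ within $T$ steps with probability at most $Te^{-\eta n}$.
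\end{corollary}
\begin{proof}
Always $\phi_\infty\ge\alpha\E\inf_u\ell$. So a strictly decreasing $\phi_\infty$ satisfies (\ref{eq:nd}), and this contradicts (\ref{eq:rise}). The gap in (i) follows from (\ref{eq:rise}), Lemma \ref{lem:lim} and the symmetry $\bar\x\to-\bar\x$.

We check the assumption of (i) for the two losses. For a fixed unit $\x$ with $x^2\le p$, the density of $A\x$ given $z$ is at most $C^m$. So $\||A\x|-y\|\le Ct\sqrt n$ has probability at most $(C't)^m$. A $t$-net has at most $(3/t)^n$ points and $\|A\|=O(\sqrt n)$. For $\alpha>1$ and small $t$, the union bound gives $\phi_\infty>0$ for $(|u|-y)^2$. The other loss dominates $(|u|-y)^4$, so Cauchy--Schwarz handles it.

For (ii), let $\mathcal B=\{s+\delta/2\le|x|\le s+\delta\}$. By (\ref{eq:rise}) and Lemma \ref{lem:lim}, $\pi(\mathcal B)/\pi(\mathcal W)\le e^{-\eta n}$. The chain must visit $\mathcal B$ before leaving $\mathcal W$, and at every time its law is at most $\pi/\pi(\mathcal W)$.
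\end{proof}

\section{Descending schedules and the exact transition}\label{sec:sched}

The barrier method of \cite{Sto} changes its objective gradually as it runs, so it is natural to let the loss vary along the descent. Call a schedule $(\ell_s)_{0\le s\le\bar s}$ \emph{descending} if it satisfies (\ref{eq:nd}) and, for each $s>0$, the lower right derivative of $\phi^s_\infty$ at $s$ is nonpositive.

\begin{theorem}\label{thm:sharp}
Let $0<\bar s<1$ and $\bar a=\sup_{p\le\bar s^2}a(p)$. If $\alpha<\bar a$, there is no descending schedule on $[0,\bar s]$. If $\alpha>\bar a$, there is one, with strictly negative derivatives. In particular, descending schedules reach every overlap below $1$ when $\alpha>\alpha_\star$, and they do not when $\alpha<\alpha_\star$.
\end{theorem}
\begin{proof}
The first claim is Theorem \ref{thm:main}. Let $\alpha>\bar a$; note that $\bar a\ge1/2$. Call a function $\Delta(y,h)$ that is smooth and odd in $h$ \emph{good at $x$} if, evaluated at $(Y,H_1)$,
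\begin{equation}\label{eq:good}
\inf\Delta'>-1,\qquad\alpha\E\Delta^2<1-x^2,\qquad\alpha\E(\Delta')^2<1,\qquad\alpha\cS(\Delta)/x>1 .
\end{equation}
At $x=0$, read $\cS/x$ as its limit $\E[(Y^2-1)\Delta']$.

\emph{Good functions exist.} At $x=0$ take $\Delta=k(y^2-1)h$ with $k$ slightly above $1/(2\alpha)$. For $0<x\le\bar s$ and $q\ge1$, put $p=x^2/q$ and
\[
F_q(y,h)=\frac{a(p)}\alpha\Big(\frac qx\,y\tanh\frac{xyh}{q-x^2}-h\Big).
\]
Since $\E[Z|Y,W_p]=Y\tanh(YW_p/(1-p))$, this is the equality case of (\ref{eq:cs}) at time $q$. It has
\[
\alpha\cS(F_q)=x,\qquad F_q'\ge-\bar a/\alpha,\qquad\alpha\E F_q^2=(q-x^2)\,a(p)/\alpha .
\]
Let $F_{q,t}$ be its convolution with $N(0,q-t)$, evaluated at time $t\le q$. The first two properties persist. The function $c_q(t)=\alpha\E F_{q,t}^2$ is convex, with derivative $\alpha\E(F_{q,t}')^2$.

Fix $\vartheta\in(\bar a/\alpha,1)$, so that $c_q(q)<\vartheta(q-x^2)$. If $c_q(1)=\vartheta(1-x^2)$ for some $q>1$, convexity gives $c_q'(1)\le\vartheta$. Otherwise $c_q(1)<\vartheta(1-x^2)$ for all $q$ by continuity, and $c_q'(1)\le c_q(q)/(q-1)<1$ for large $q$. Either way $(1+\epsilon)F_{q,1}$ is good for small $\epsilon>0$.

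\emph{A continuous choice.} Multiply a good function by ${\bf 1}\{y\le T\}$, and then by a wide even cutoff $e(h)$ with $\sup|he'(h)|$ small. It stays good and becomes compactly supported. The conditions (\ref{eq:good}) are open in $x$ and convex in $\Delta$. A finite partition of unity on $[0,\bar s]$ thus gives a continuous family $\Delta_s$, good at $s$.

Now add $k_se(h)$ to $\Delta_s$. Here $e$ is a smooth, even, compactly supported function that equals $1$ on the supports of all $\Delta_s$ and has $\sup|e'|$ small. By symmetry $\cS$ is unchanged and $e$ is orthogonal to $\Delta_s$. So we can choose $k_s>0$ continuously to make $\alpha\E\Delta_s^2=1-s^2$, keeping the other three inequalities.

Define $\ell_s$ by $\ell_s'(y,h+\Delta_s)=-\Delta_s$ and $\ell_s(y,0)=C_0$, with $C_0$ large. Since $h\mapsto h+\Delta_s$ is an increasing diffeomorphism, this is a schedule of regular losses. Moreover $h+\Delta_s$ attains the minimum in
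\[
\mathcal M_s(y,h)=\min_u\big\{\ell_s(y,u)+\tfrac12(u-h)^2\big\},\qquad\mbox{and}\qquad\mathcal M_s'=-\Delta_s .
\]

\emph{Plain RDT is exact at $x=s$.} Take $\chi=\min(1,\beta(1-q))$ in Theorem \ref{thm:parisi}, use (\ref{eq:ctrl}), and let $\beta\to\infty$. For every $x$ we obtain
\begin{equation}\label{eq:rdt}
\phi^s_\infty(x)\ge\alpha\E\,\mathcal M_s(Y,xZ+rG)-r^2/2 .
\end{equation}
At $x=s$ the right side equals $\alpha\E\ell_s(Y,H_1+\Delta_s)$. Its derivative there is $s-\alpha\cS(\Delta_s)$, which is negative for $s>0$.

For the reverse bound at $x=s$, fix $\lambda\in(0,1)$ and let $D_q=\lambda\E[\Delta_s(Y,H_1)\,|\,Z,H_q]$. The function $b(q)=q-s^2-\alpha\E D_q^2$ is increasing by the third condition in (\ref{eq:good}), and $b(1)>0$. Choose $\epsilon$ with $b(1-\epsilon)\ge0$. Use the martingale $D$, stopped at $1-\epsilon$, as the control $d+\int\psi\,dB$ in (\ref{eq:ctrl}). For every $\mu\neq\delta_1$,
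\[
\cP(s,\mu)\le\alpha\E\ell_s(Y,H_1+D_{1-\epsilon})-\frac12\Big(\frac{b(s^2)}{\chi(0)}+\int_{s^2}^{1-\epsilon}\frac{b'}\chi\Big)+\frac{\log(1/\epsilon)}{2\beta}.
\]
The bracket is at least $b(1-\epsilon)/\chi(0)\ge0$. Letting $\beta\to\infty$, $\epsilon\to0$ and $\lambda\to1$ gives equality in (\ref{eq:rdt}) at $x=s$. Condition (\ref{eq:nd}) follows, since $\ell_s'(Y,H_1+\Delta_s)\ne0$ with positive probability.

Finally, $\xi_\infty/n$ is a minimum of functions of $x$ whose second derivatives are locally bounded, uniformly, when $\|A\|=O(\sqrt n)$. So $\phi^s_\infty$ is locally semiconcave. It is touched from below at $s$ by the smooth function in (\ref{eq:rdt}), and hence has the same derivative there.
\end{proof}

\section{Conclusion}

The funnel criterion of \cite{Sto} and the state evolution of AMP are governed by the same function $a(p)$. Below $\alpha_\star$, every admissible loss either reaches its floor far from the signal or has an overlap barrier. Above $\alpha_\star$, a continuously deformed loss descends to any overlap below one. This gives a geometric account of the gap $1<\alpha<\alpha_\star$ that does not depend on the choice of loss.

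Three things are not proved here. We do not show that one \emph{fixed} loss has a single funneling point for every $\alpha>\alpha_\star$. Our barriers concern each sphere separately, and not paths that change the norm. As usual for overlap barriers, the traps in Corollary \ref{cor} concern starts inside the well, so they do not decide what happens from a uniformly random start.

\end{document}
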